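\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}

\title{The turnpike property for every agent in mean-field\\
optimal control problems, with sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal control of $N$ interacting agents and the associated
mean-field problem. Controls are unconstrained, initial data are compactly
supported, the interaction is locally Lipschitz with linear growth, and the
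running cost is strictly dissipative with a convex control cost of quadratic
growth. We prove turnpike estimates for each single agent, with constants
independent of $N$ and of the horizon $T$. If the state cost is $O(|x|^s)$ at
the target, $0<s<2$, the cost on a final fraction of the time interval is
$O(T^{-(2+s)/(2-s)})$, and this order is optimal in dimension $d\ge2$. For $s=2$
the decay is exponential in all Wasserstein distances $\W_p$,
$1\le p\le\infty$. Under an additional regularity condition at the target we
find the optimal exponent, and it does not depend on the interaction.
\end{abstract}

\noindent{\bf Keywords.} Turnpike property, mean-field control, interacting
agents, sharp decay rates

\smallskip
\noindent{\bf AMS Classification.} 49N80, 93C20, 35Q93, 93A16

\section{Introduction}\label{sec:intro}

Swarms, crowds and opinions are often modelled by many agents that interact in
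pairs. A planner who wants to guide such a population faces an optimal control
problem whose dimension grows with the number $N$ of agents. For large $N$ one
replaces it by a control problem for their distribution \cite{FS,FLOS,CLOS}.
For long horizons there is a second simplification, the turnpike property:
optimal solutions stay close to an optimal steady state for most of the time
\cite{PZ,TZ,Gugat}. To use both at once, one needs turnpike estimates that are
uniform in $N$.

We study this question for the problem of Gugat, Herty and Segala \cite{GHS}.
On an interval $[a,b]$ of length $T=b-a$, minimize
\begin{equation}\label{eq:J}
\mathbf J(\mu,u)=\int_a^b\int_{\R^d}\bigl(L(x)+\Psi(u(t,x))\bigr)\,d\mu_t(x)\,dt
\end{equation}
subject to
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}\bigl((F[\mu_t]+u)\mu_t\bigr)=0,\qquad
\mu_a=\mu^0,\qquad F[\mu](x)=\int_{\R^d} P(y-x)\,d\mu(y).
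\end{equation}
After a translation, the static optimum is consensus at the origin with zero
control. The model example is
\begin{equation}\label{eq:example}
P(z)=H(z)z,\qquad L(x)=|x|^2,\qquad \Psi(u)=\gamma|u|^2,
\end{equation}
where we take $\gamma>0$ and $H$ bounded and locally Lipschitz.

For an optimal pair and $\lambda\in(0,1)$, put
\[
\mathbf A_*(b)=\int_{a+\lambda T}^b\int_{\R^d}\bigl(|x|^2+|u(t,x)|^2\bigr)\,d\mu_t(x)\,dt,
\qquad m_0=\int_{\R^d}|x|\,d\mu^0(x).
\]
The main result of \cite{GHS}, Theorem 6.4 there, is the bound
$\mathbf A_*(b)\le Cm_0/(\lambda T)$ for strictly dissipative costs with
$L(x)=O(|x|)$. Herty and Zhou \cite{HZ} obtained exponential decay of the mean
squares of state and control. They assume $L(x)=O(|x|^2)$ and a globally
Lipschitz $P$, and they optimize over feedbacks with a prescribed Lipschitz
bound. Discrete-time and second-order models are treated in \cite{GHLS,HZ2}.
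Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} prove exponential
turnpike theorems for more general dynamics and steady states. They work in an
$L^2$ and $\W_2$ framework, with twice differentiable data and second-order
conditions at the steady state. For systems with noise, see \cite{BJ,WY}.

The estimates of \cite{GHS,HZ} are averages over the population. Applied to one
agent, they lose a factor $N$. In the mean-field limit they allow a small part
of the population to remain far from the target. We remove this loss and
determine the rates. Under the assumptions of Section~\ref{sec:micro}, for
unconstrained controls and initial data in an arbitrary fixed ball, we prove the
following, with constants independent of $N$ and $T$.

\begin{enumerate}
\item If $L(x)=O(|x|)$, as in \cite{GHS}, then
\[
\mathbf A_*(b)\le C\min\Bigl\{\frac{m_0}{\lambda T},\ \frac1{(\lambda T)^3}\Bigr\}.
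\]
The bound $C(\lambda T)^{-3}$ also holds for every single agent. For $d\ge2$ the
exponent $3$ is optimal. If $L(x)=O(|x|^s)$ with $0<s<2$, the optimal exponent
for $d\ge2$ is $(2+s)/(2-s)$.

\item If $L(x)=O(|x|^2)$, then the state $\psi_k$ and the control $u_k$ of every
agent satisfy, for some $\nu>0$ and almost every $t$,
\begin{equation}\label{eq:introexp}
|\psi_k(t)|+|u_k(t)|\le Ce^{-\nu(t-a)}
\Bigl(|\psi_k^0|+\frac1N\sum_{i=1}^N|\psi_i^0|\Bigr).
\end{equation}
The mean-field problem has the exponential turnpike property in every $\W_p$,
$1\le p\le\infty$. In particular, the support of $\mu_t$ shrinks exponentially.

\item If moreover $P$ is $C^{1,\alpha}$ and $L,\Psi$ are $C^{2,\alpha}$ near the
origin, or more generally if condition (S) below holds, then the best exponent
in \eqref{eq:introexp} is
\[
\nu_*=\sqrt{\lambda_{\min}\bigl(D^2\Psi(0)^{-1}D^2L(0)\bigr)},
\]
whatever the interaction. For \eqref{eq:example} it is $\gamma^{-1/2}$ for
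every $H$.
\end{enumerate}

We combine strict dissipativity with cheap control, as in \cite{Gugat,GHS,HZ};
see also \cite{EGPZ}. The new ingredient is a cheap control condition for one
agent (Lemma~\ref{lem:cheap}). It is not immediate, because the planner may let
a few agents pay heavily in order to help the others. We bound this effect by
changing the paths of a group of agents, keeping all other paths fixed, and
choosing the group as a level set. A bound on the support that is independent of
$N$ was obtained by truncation, for a different one-dimensional model, in
\cite{CC}.

Section~\ref{sec:micro} contains the particle problem and the assumptions.
Section~\ref{sec:mf} treats existence and puts both problems in a common form.
Sections~\ref{sec:diss} and~\ref{sec:cheap} establish dissipativity and cheap
control for single agents. In Section~\ref{sec:turnpike} we prove the turnpike
theorems and show that their rates are optimal.

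\section{The control problem for $N$ particles}\label{sec:micro}

Given $\psi^0\in(\R^d)^N$, the problem $\mathcal Q(N,a,b,\psi^0)$ is to minimize
\[
\frac1N\sum_{k=1}^N\int_a^b\bigl(L(\psi_k)+\Psi(u_k)\bigr)\,dt
\]
over $u_1,\dots,u_N\in L^2(a,b;\R^d)$, where
\[
\dot\psi_k=\frac1N\sum_{i=1}^NP(\psi_i-\psi_k)+u_k,\qquad\psi_k(a)=\psi^0_k .
\]
We write $B(0,\varrho)$ for the closed ball. The following assumptions hold
throughout, for a fixed $s\in[0,2]$.
\begin{itemize}
\item[(P)] $P:\R^d\to\R^d$ is locally Lipschitz and $|P(z)|\le C_P|z|$.
\item[(L)] $L$ is continuous, $L(0)=0$, and $L(x)\le C_L|x|^s$ for $0<|x|\le1$.
\item[($\Psi$)] $\Psi$ is convex, $\Psi(0)=0$, and
$\Lip(\Psi,B(0,\varrho))\le C_\Psi\varrho$ for all $\varrho>0$.
\item[(D)] There is $c_D>0$ with $L(x)+\Psi(u)\ge c_D(|x|^2+|u|^2)$ for all $x,u$.
\end{itemize}
For $s=0$ the upper bound in (L) is automatic. From ($\Psi$) we get
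\begin{equation}\label{eq:Psi}
\Psi(u)\le C_\Psi|u|^2,\qquad \Psi(u+w)\le\Psi(u)+C_\Psi(|u|+|w|)|w|.
\end{equation}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite{GHS} imply ours with $s=1$. Indeed, apply the
dissipativity inequality assumed there to a constant control and a consensus
initial state, on a time interval whose length tends to zero. This gives (D).
The condition on $\Psi$ in \cite{GHS} is
$\Lip(\Psi,B(0,\varrho))\le C_\Psi\varrho^{q-1}$ for all $\varrho>0$ and some
$q$. With (D) it gives $c_D|u|^2\le\Psi(u)\le C_\Psi|u|^q$ for all $u$, so
$q=2$.
\end{remark}

We fix $R>0$ and consider initial states in $B(0,R)$. Positive constants $c,C$
may change from line to line. Unless stated otherwise, \emph{they depend only on
$P,L,\Psi,s$ and $R$}. Put
\[
\beta=1-\frac s2,\qquad\kappa=1+\frac s2,\qquad
\Phi(r,\tau)=
\begin{cases}
r^\kappa\,(1+r^\beta\tau)^{-\kappa/\beta},& s<2,\\
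r^2e^{-2\nu\tau},& s=2,
\end{cases}
\]
where $\nu>0$ is the constant provided by Theorem~\ref{thm:micro}. The function
$\Phi$ is nondecreasing in $r$. For $s<2$ it satisfies
$\Phi(r,\tau)\le\tau^{-(2+s)/(2-s)}$.

\section{Existence of solutions for the mean-field problem}\label{sec:mf}

Let $\mu^0$ be a probability measure supported in $B(0,R)$. A pair $(\mu,u)$ is
admissible if $\mu$ is a narrowly continuous curve of probability measures, $u$
is a Borel map, $\int_a^b\int(|x|^2+|u|^2)\,d\mu_t\,dt<\infty$, and
\eqref{eq:pde} holds in the sense of distributions. The problem
$\mathbf Q(a,b,\mu^0)$ is to minimize \eqref{eq:J} over admissible pairs. We
impose no regularity on $u$. This is the type of problem that arises as the
$\Gamma$-limit of the particle problems \cite{FLOS}. It differs from the setting
of \cite{HZ} and of the existence theorem of \cite{FS} quoted in \cite{GHS},
where a Lipschitz bound on $u(t,\cdot)$ is prescribed.

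We treat both problems in Lagrangian form, as in \cite{CLOS}. Let $(\Omega,\PP)$
be a probability space, whose points $k$ we call agents. A \emph{process} is an
element $X$ of $L^2(\Omega;H^1(a,b;\R^d))$. Its interaction term, control and
cost are
\begin{gather*}
F_X(t,k)=\int_\Omega P\bigl(X(t,l)-X(t,k)\bigr)\,d\PP(l),\qquad U_X=\dot X-F_X,\\
J(X)=\E\int_a^b\bigl(L(X)+\Psi(U_X)\bigr)\,dt.
\end{gather*}
We usually omit $k$. By (P),
\begin{equation}\label{eq:F}
|F_X|\le C_P(|X|+\E|X|).
\end{equation}
We call $X$ \emph{optimal} if $X^0:=X(a)$ takes values in $B(0,R)$ and $X$
minimizes $J$ among the processes on $\Omega$ with initial value $X^0$. Its cost
is then finite, by comparison with the constant process. For
$\Omega=\{1,\dots,N\}$ with the uniform measure, the optimal processes are
exactly the solutions of $\mathcal Q(N,a,b,\psi^0)$.

The next lemma is standard (compare \cite{FLOS,CLOS}). We include a proof under
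our assumptions.

\begin{lemma}\label{lem:lift}
Both $\mathcal Q(N,a,b,\psi^0)$ and $\mathbf Q(a,b,\mu^0)$ have solutions. For
every solution $(\mu,u)$ of $\mathbf Q(a,b,\mu^0)$ there is an optimal process
$X$ such that $X(t)$ has law $\mu_t$ for all $t$ and $U_X=u(t,X)$ almost
everywhere.
\end{lemma}

\begin{proof}
We use the superposition principle \cite[Theorem 8.2.1]{AGS}: if a narrowly
continuous curve of probability measures solves
$\partial_t\mu+\operatorname{div}(v\mu)=0$ with $v$ Borel and
$\int_a^b\int|v|^2d\mu_t\,dt<\infty$, then there is a probability measure on
$C([a,b];\R^d)$ with time marginals $\mu_t$ that is concentrated on $H^1$
solutions of $\dot x=v(t,x)$. By (P), this applies to every admissible pair,
with $v=F[\mu_t]+u$. The canonical process $X$ then satisfies $U_X=u(t,X)$ and
$J(X)=\mathbf J(\mu,u)$.

Conversely, let $Y$ be a process with initial law $\mu^0$. The laws of $Y(t)$,
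together with the conditional expectation of $U_Y$ given $(t,Y(t))$, form an
admissible pair. By Jensen's inequality its cost is at most $J(Y)$. These two
facts prove the second assertion.

For existence, lift a minimizing sequence to processes $X_n$. By (D) and
\eqref{eq:F}, $\E\|X_n\|_{H^1}^2$ is bounded, so their laws are tight on
$C([a,b];\R^d)$. By Skorokhod's theorem we may assume that they are defined on
one probability space and converge uniformly in $t$, almost surely, to some $X$.
By Fatou's lemma, $X$ is a process. By (P) and Vitali's theorem, for almost
every agent $F_{X_n}\to F_X$ pointwise and boundedly on $[a,b]$. Weak
compactness in $H^1$, (D) and the convexity of $\Psi$ show that the cost of such
an agent is lower semicontinuous along the sequence. Fatou's lemma gives
$J(X)\le\liminf J(X_n)$, so the pair associated with $X$ is optimal. For $N$
particles the same argument works on $\Omega=\{1,\dots,N\}$, with the
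Arzel\`a--Ascoli theorem in place of Skorokhod's theorem.
\end{proof}

\section{Strict dissipativity for single agents}\label{sec:diss}

From now on, $X$ is an optimal process on an arbitrary probability space and
$U=U_X$. Write $\|\cdot\|_t$ for the norm of $L^2(t,b)$, and define
\begin{gather*}
f=L(X)+\Psi(U),\qquad m(t)=\E|X(t)|,\\
g(t)=\Bigl(\int_t^bf\,d\sigma\Bigr)^{1/2},\qquad G(t)=\E\, g(t),\qquad Z=g^2+G^2.
\end{gather*}
The functions $f,g,Z$ depend on the agent, whereas $m,G$ do not. By (D),
\eqref{eq:F} and Minkowski's inequality,
\begin{equation}\label{eq:basic}
\|X\|_t+\|U\|_t\le Cg(t),\qquad \|\dot X\|_t\le C\bigl(g(t)+G(t)\bigr),\qquad
\|m\|_t+\|\dot m\|_t\le CG(t).
\end{equation}
We use $Z$ as a Lyapunov function. It contains $(\E g)^2$ rather than the mean
remaining cost $\E g^2$, and this is what leads to first moments in our
estimates.

\begin{lemma}\label{lem:diss}
Almost surely, for all $a\le t\le t'\le b$,
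\[
Z(t)-Z(t')\ge c_D\int_t^{t'}\bigl(|X|^2+m^2\bigr)\,d\sigma .
\]
\end{lemma}

\begin{proof}
Let $j=(\int_t^{t'}f)^{1/2}$. Then $g(t)^2=g(t')^2+j^2$ and
$j\ge\sqrt{c_D}\,\|X\|_{L^2(t,t')}$. Jensen's inequality for the Euclidean norm
of $\R^2$ gives $G(t)^2\ge G(t')^2+(\E j)^2$. Minkowski's inequality gives
$\E j\ge\sqrt{c_D}\,\|m\|_{L^2(t,t')}$. Add the two contributions.
\end{proof}

\section{Cheap control for single agents}\label{sec:cheap}

\subsection{A comparison for groups of agents}

For $x\neq0$ and $\sigma\ge0$ let $S_x(\sigma)=(1-\sigma|x|^{-\beta})_+\,x$, and
let $S_0=0$. This path reaches the origin at time $|x|^\beta$. By continuity,
the bound in (L) holds on every ball, with a constant depending on the radius.
Since $s+\beta=2-\beta=\kappa$, we get
\begin{equation}\label{eq:steer}
\int_0^\infty\bigl(L(S_x)+|S_x|^2+|\dot S_x|^2\bigr)\,d\sigma\le C(\varrho)\,|x|^\kappa
\qquad\text{for }|x|\le\varrho.
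\end{equation}

Fix $t\in[a,b)$ and a measurable set $A\subset\Omega$. Define a process $Y$ by
$Y(\sigma)=S_{X(t)}(\sigma-t)$ on $[t,b]\times A$ and $Y=X$ elsewhere. An agent
$k\notin A$ keeps its path, so its control becomes $U+w$, where
\begin{equation}\label{eq:w}
w(\sigma,k)=\int_A\Bigl(P\bigl(X(\sigma,l)-X(\sigma,k)\bigr)
-P\bigl(Y(\sigma,l)-X(\sigma,k)\bigr)\Bigr)\,d\PP(l).
\end{equation}
In the next three proofs we abbreviate $g=g(t)$, $G=G(t)$ and
\[
h=|X(t)|^{\kappa/2},\quad \vartheta=\PP(A),\quad I_A=\E[\one_Ag^2],\quad
H_A=\E[\one_Ah^2],\quad B_A=\E[\one_{A^c}g].
\]

\begin{lemma}\label{lem:group}
If $|X(t)|\le\varrho$ almost surely, then
\begin{equation}\label{eq:group}
I_A\le C(\varrho)\Bigl(H_A+\vartheta B_A^2
+\E\bigl[\one_{A^c}\bigl(g\|w\|_t+\|w\|_t^2\bigr)\bigr]\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ depends on $\varrho$. On $A$ we have $\|Y\|_t\le Ch$ by
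\eqref{eq:steer}. On $A^c$ we have $\|Y\|_t\le Cg$ by \eqref{eq:basic}. Hence
$\bigl\|\E|Y|\bigr\|_t\le C(\sqrt{H_A}+B_A)$. By \eqref{eq:Psi}, \eqref{eq:F}
and \eqref{eq:steer}, the cost on $[t,b]$ of an agent in $A$ under $Y$ is at
most $C(h^2+H_A+B_A^2)$. By \eqref{eq:Psi}, the cost on $[t,b]$ of an agent in
$A^c$ is at most $g^2+C(g\|w\|_t+\|w\|_t^2)$. Insert these bounds into
$J(X)\le J(Y)$ and cancel $\E[\one_{A^c}g^2]$.
\end{proof}

Since $P$ is only locally Lipschitz, we first show that no agent travels far.

\begin{lemma}\label{lem:confine}
There is $R_1$, depending only on $P,L,\Psi,s,R$, such that almost surely
$|X(t)|\le R_1$ for all $t\in[a,b]$.
\end{lemma}

\begin{proof}
Use \eqref{eq:group} with $t=a$ and $\varrho=R$, so that $h\le C$. The choice
$A=\Omega$ gives $\E g^2\le C$. For a general $A$ it follows that
$I_A+B_A\le C$, and also $H_A\le C\vartheta$. The growth bound in (P) gives, on
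$A^c$,
\[
|w|\le C_P\bigl(\E[\one_A(|X|+|Y|)]+2\vartheta|X|\bigr),\qquad\text{hence}\qquad
\|w\|_a\le C\bigl(\sqrt{\vartheta I_A}+\vartheta+\vartheta g\bigr).
\]
Thus \eqref{eq:group} yields $I_A\le C(\vartheta+\sqrt{\vartheta I_A})$, and so
$I_A\le C\vartheta$. As $A$ is arbitrary, $g(a)^2\le C$ almost surely. Finally,
$|X(t)|^2\le R^2+2\|X\|_a\|\dot X\|_a\le C$ by \eqref{eq:basic}.
\end{proof}

\subsection{The cheap control condition}

\begin{lemma}\label{lem:cheap}
Almost surely, for all $t\in[a,b]$,
\begin{equation}\label{eq:cheap}
Z(t)\le C\bigl(|X(t)|+m(t)\bigr)^\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $t$, so it suffices to treat a fixed $t<b$. We may
assume $G>0$, since otherwise $Z(t)=0$ almost surely.

The processes $X$ and $Y$ take values in $B(0,R_1)$, and $P$ is Lipschitz on
$B(0,2R_1)$. So \eqref{eq:w} gives $|w|\le C\,\E[\one_A|X-Y|]$, and therefore
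\[
\|w\|_t\le C\,\E[\one_A(g+h)]\le C\sqrt{\vartheta(I_A+H_A)}\qquad\text{on }A^c.
\]
By \eqref{eq:group} with $\varrho=R_1$ and Young's inequality, there is
$C_1\ge1$ such that
\begin{align*}
I_A&\le C\Bigl(H_A+\vartheta B_A^2+B_A\sqrt{\vartheta(I_A+H_A)}
+\vartheta(1-\vartheta)(I_A+H_A)\Bigr)\\
&\le C_1(H_A+\vartheta B_A^2)+\Bigl(\frac14+C_1\vartheta(1-\vartheta)\Bigr)I_A .
\end{align*}
With $K=2C_1$ we conclude that
\begin{equation}\label{eq:key}
I_A\le K(H_A+\vartheta B_A^2)\qquad\text{whenever }
\min\{\vartheta,1-\vartheta\}\le\frac1{2K}.
\end{equation}

We first apply this to a small group. Let $A=\{g>2K(h+G)\}$. Markov's inequality
gives $\vartheta\le1/(2K)$. Since $B_A\le G$,
\[
4K^2(H_A+\vartheta G^2)\le I_A\le K(H_A+\vartheta G^2).
\]
This forces $\vartheta=0$, that is,
\begin{equation}\label{eq:gh}
g\le2K(h+G)\qquad\text{almost surely.}
\end{equation}

Next we use a large group. For $0<\varepsilon\le1/(2K)$ let
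$A=\{h\le\E h/\varepsilon\}$. Then $1-\vartheta\le\varepsilon$ and
$H_A\le(\E h)^2/\varepsilon$. By \eqref{eq:gh}, $B_A\le2K(\E h+\varepsilon G)$.
Now \eqref{eq:key} gives
\[
G\le\sqrt{I_A}+B_A\le\sqrt{K/\varepsilon}\;\E h+2K(1+\sqrt K)(\E h+\varepsilon G).
\]
Choose $\varepsilon=1/(4K(1+\sqrt K))$. Then $G\le C\,\E h\le Cm(t)^{\kappa/2}$,
by Jensen's inequality and $\kappa\le2$. Together with \eqref{eq:gh} this proves
\eqref{eq:cheap}.
\end{proof}

\subsection{A pointwise bound for the control}

Herty and Zhou \cite[Section 4.2]{HZ}, adapting an earlier rescaling argument,
bound the mean square of the control by slowing down the whole system for a
short time. We slow down only a group, and we must then pay for its delay
relative to the other agents.

\begin{lemma}\label{lem:control}
Almost everywhere on $[a,b]\times\Omega$,
\[
|U|^2\le C\bigl(L(X)+|X|^2+m^2+Z\bigr).
\]
In particular, $|U|\le C(|X|+m)$ if $s=2$.
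\end{lemma}

\begin{proof}
Let $M=8C_\Psi/c_D\ge8$. Fix $t\in[a,b)$, a measurable set $A$, and
$\varepsilon>0$ with $t+M\varepsilon<b$. Put $\Delta=(M-1)\varepsilon$ and
\[
\varphi(\sigma)=
\begin{cases}
\sigma,&\sigma\le t,\\
t+(\sigma-t)/M,&t\le\sigma\le t+M\varepsilon,\\
\sigma-\Delta,&\sigma\ge t+M\varepsilon.
\end{cases}
\]
Let $Y=X\circ\varphi$ on $A$ and $Y=X$ on $A^c$. We compare the costs in three
parts. The quantities $g,G,Z$ are evaluated at $t$, and remainders are taken in
$L^1(\Omega)$ as $\varepsilon\to0$.

\emph{Agents outside $A$.} For $\sigma\ge t$ we have
$\max\{t,\sigma-\Delta\}\le\varphi(\sigma)\le\sigma$, so
$\|Y-X\|_t\le\Delta\|\dot X\|_t$. Formula \eqref{eq:w} holds for the present
$Y$, and it gives $\|w\|_t\le C\varepsilon\,\E[\one_A(g+G)]$. By \eqref{eq:Psi},
the total cost of these agents increases by at most
\[
C\varepsilon\,G\,\E[\one_A(g+G)]+O(\varepsilon^2)
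\le C\varepsilon\,\E[\one_AZ]+O(\varepsilon^2).
\]

\emph{Agents in $A$, after time $t+M\varepsilon$.} For
$\sigma\in[t+\varepsilon,b-\Delta]$ we have $Y(\sigma+\Delta)=X(\sigma)$ on $A$.
Hence, on $A$,
\[
|U_Y(\sigma+\Delta)-U(\sigma)|\le C\,\E\bigl[\one_{A^c}|X(\sigma+\Delta)-X(\sigma)|\bigr].
\]
The $L^2$ norm in $\sigma$ of the right-hand side is at most
$C\Delta\,\E\|\dot X\|_t\le C\varepsilon G$. So the cost of such an agent on
$[t+M\varepsilon,b]$ is at most
$\int_{t+\varepsilon}^bf+C\varepsilon Z+O(\varepsilon^2)$.

\emph{Agents in $A$, on $[t,t+M\varepsilon]$.} Here the cost is at most
\[
\int_t^{t+M\varepsilon}\bigl(L(Y)+2C_\Psi|F_Y|^2\bigr)\,d\sigma
+\frac{2C_\Psi}M\int_t^{t+\varepsilon}|\dot X|^2\,d\sigma .
\]
Put $V=L(X)+|X|^2+m^2+Z$. We have $|\dot X|^2\le2f/c_D+2|F_X|^2$, and the paths
are continuous and uniformly bounded. By \eqref{eq:F} and the choice of $M$, the
last display is at most
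$\frac12\int_t^{t+\varepsilon}f+C\varepsilon V(t)+o(\varepsilon)$.

Now $J(X)\le J(Y)$ implies
\[
\E\Bigl[\one_A\,\frac1\varepsilon\int_t^{t+\varepsilon}f\,d\sigma\Bigr]
\le C\,\E[\one_AV(t)]+o(1).
\]
As $A$ is arbitrary, Fatou's lemma gives
$\liminf_{n}n\int_t^{t+1/n}f\le CV(t)$ almost surely, for every $t<b$. By the
theorems of Lebesgue and Fubini, $c_D|U|^2\le f\le CV$ almost everywhere. The
assertion for $s=2$ follows from (L) and Lemmas~\ref{lem:confine}
and~\ref{lem:cheap}.
\end{proof}

\section{The turnpike property with interior decay}\label{sec:turnpike}

\subsection{The turnpike inequality at the microscopic level}

Throughout this section, $\tau=t-a$ and
\[
r=|X^0|+\E|X^0|\le2R.
\]
For $\mathcal Q(N,a,b,\psi^0)$ we have $X(t,k)=\psi_k(t)$, $U(t,k)=u_k(t)$ and
$r(k)=|\psi_k^0|+\frac1N\sum_i|\psi_i^0|$. In this case ``almost surely'' means
``for every $k\in\{1,\dots,N\}$''.

\begin{theorem}\label{thm:micro}
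Assume {\rm(P), (L), ($\Psi$), (D)}. There are $C,\nu>0$, depending only on
$P,L,\Psi,s,R$, such that every optimal process with $|X^0|\le R$ satisfies,
almost surely,
\begin{align}
|X(t)|^2+\int_t^b\bigl(L(X)+\Psi(U)\bigr)\,d\sigma&\le C\,\Phi(r,t-a)
&&\text{for all }t\in[a,b],\label{eq:main}\\
|U(t)|^2&\le C\bigl(L(X(t))+\Phi(r,t-a)\bigr)
&&\text{for a.e. }t\in[a,b].\label{eq:mainU}
\end{align}
In particular, for $s=2$ we have $|X|+|U|\le Cre^{-\nu(t-a)}$ almost everywhere.
\end{theorem}

\begin{proof}
Fix an agent outside a null set. The function $Z$ is continuous and
nonincreasing. Lemmas~\ref{lem:diss} and~\ref{lem:cheap} give
\[
\dot Z\le-cZ^{2/\kappa}\quad\text{a.e.},\qquad Z(a)\le Cr^\kappa .
\]
On the interval where $Z>0$, consider $Z^{-\beta/\kappa}$ if $s<2$, and
$-\log Z$ if $s=2$. This function is nondecreasing. Since
$1+\beta/\kappa=2/\kappa$, its derivative is bounded below by a positive
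constant almost everywhere. The increment of a nondecreasing function is at
least the integral of its derivative. Hence, with $\nu=c/2$,
\begin{equation}\label{eq:Z}
Z(t)\le C\,\Phi(r,\tau).
\end{equation}
This bounds the integral in \eqref{eq:main}.

Let $y=|X|+m$. Then $y(a)=r$, and $\|y\|_t+\|\dot y\|_t\le C\sqrt{Z(t)}$ by
\eqref{eq:basic}. For $\tau\le1$ we get $y(t)^2\le r^2+CZ(a)\le Cr^\kappa$. For
$\tau\ge1$,
\[
y(t)^2\le\int_{t-1}^t\bigl(y^2+2y|\dot y|\bigr)\,d\sigma\le CZ(t-1).
\]
Since $r\le2R$, we have $\Phi(r,(\tau-1)_+)\le C\Phi(r,\tau)$. So
$y(t)^2\le C\Phi(r,\tau)$ in both cases, which completes \eqref{eq:main}. This
bound, \eqref{eq:Z} and Lemma~\ref{lem:control} give \eqref{eq:mainU}.
\end{proof}

\subsubsection{Inductive refinement of the exponent}

For $s=2$, Theorem~\ref{thm:micro} shows that all agents and their controls are
uniformly small after a time independent of $N$ and $T$. This allows us to
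linearize. We need regularity only at the origin.
\begin{itemize}
\item[(S)] We have $s=2$, and there are $\alpha,\varrho_0\in(0,1]$, $C_S>0$, a
matrix $\Lambda$ and symmetric positive definite matrices $Q,\Gamma$ such that,
for $0<\varrho\le\varrho_0$,
\begin{gather*}
\Lip\bigl(P(z)-\Lambda z,\,B(0,\varrho)\bigr)\le C_S\varrho^\alpha,\\
\Lip\bigl(L(x)-x\cdot Qx,\,B(0,\varrho)\bigr)
+\Lip\bigl(\Psi(u)-u\cdot\Gamma u,\,B(0,\varrho)\bigr)\le C_S\varrho^{1+\alpha}.
\end{gather*}
\end{itemize}
This holds if $P$ is $C^{1,\alpha}$ and $L,\Psi$ are $C^{2,\alpha}$ near the
origin; positive definiteness then follows from (D). It also holds for
\eqref{eq:example}, with $\alpha=1$ and $\Lambda=H(0)\,\mathrm{Id}$. Define
$\nu_*>0$ by
\[
\nu_*^2=\min_{x\ne0}\frac{x\cdot Qx}{x\cdot\Gamma x}=\lambda_{\min}(\Gamma^{-1}Q).
\]
Below, $O(z)$ denotes a quantity of modulus at most $Cz$. We put
\[
\Theta=|X|+|U|+\E|X|+\E|U|,\qquad\text{so that}\qquad\E\Theta\le2\Theta.
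\]

\begin{lemma}\label{lem:EL}
Assume {\rm(S)}. Let $t_1\in[a,b)$, and let $\eta:[t_1,b]\to(0,\varrho_0/4]$ be
a continuous function with $|X|+|U|\le\eta$ a.e.\ on $[t_1,b]\times\Omega$. Then
there is a bounded measurable $\zeta:[t_1,b]\times\Omega\to\R^d$ with Lipschitz
paths and $\zeta(b)=0$ such that, almost everywhere,
\begin{equation}\label{eq:EL}
\begin{aligned}
\zeta&=\Gamma U+O(\eta^\alpha\Theta),\\
\dot X&=-\Lambda(X-\E X)+\Gamma^{-1}\zeta+O(\eta^\alpha\Theta),\\
\dot\zeta&=QX+\Lambda^\top(\zeta-\E\zeta)+O(\eta^\alpha\Theta).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be a process that vanishes on $[a,t_1]$ and has $\dot\xi$ bounded. For
small $|\varepsilon|$ we have $|X+\varepsilon\xi|\le2\eta$ on $[t_1,b]$, and (S)
gives
\[
U_{X+\varepsilon\xi}-U=\varepsilon\bigl(\dot\xi+\Lambda(\xi-\E\xi)\bigr)
+O\bigl(|\varepsilon|\,\eta^\alpha(|\xi|+\E|\xi|)\bigr).
\]
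Split $L$ and $\Psi$ into their quadratic parts and remainders. Divide
$J(X+\varepsilon\xi)-J(X)\ge0$ by $2|\varepsilon|$, and let $\varepsilon\to0$
from either side. By (S), the remainders contribute in the limit at most the
integral of
\[
C|X|^{1+\alpha}|\xi|+C|U|^{1+\alpha}\bigl(|\dot\xi|+|\xi|+\E|\xi|\bigr).
\]
Using $\E[\,|U|\,\E|\xi|\,]=\E[\,|\xi|\,\E|U|\,]$, we obtain
\[
\Bigl|\E\int_{t_1}^b\Bigl(\bigl(QX+\Lambda^\top\Gamma(U-\E U)\bigr)\cdot\xi
+\Gamma U\cdot\dot\xi\Bigr)dt\Bigr|
\le C\,\E\int_{t_1}^b\eta^\alpha\Theta\,\bigl(|\xi|+|\dot\xi|\bigr)\,dt.
\]
The expression inside the modulus is thus a bounded linear functional of
$(\eta^\alpha\Theta\xi,\eta^\alpha\Theta\dot\xi)\in L^1\times L^1$. By the
Hahn--Banach theorem it equals $-\E\int(e_1\cdot\xi+e_2\cdot\dot\xi)\,dt$, with
$e_1,e_2=O(\eta^\alpha\Theta)$ independent of $\xi$. Since $\dot\xi$ is an
arbitrary bounded measurable function, Fubini's theorem gives
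\[
\Gamma U(t)+e_2(t)=-\int_t^b\bigl(QX+\Lambda^\top\Gamma(U-\E U)+e_1\bigr)\,d\sigma
\qquad\text{a.e.}
\]
Let $\zeta(t)$ be the right-hand side. This gives the first and third lines of
\eqref{eq:EL}. The second follows from
$F_X=-\Lambda(X-\E X)+O(\eta^\alpha\Theta)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume {\rm(P), (L), ($\Psi$), (D)} and {\rm(S)}. There is $C$, depending only
on $P,L,\Psi,R$, such that every optimal process with $|X^0|\le R$ satisfies,
almost everywhere,
\[
|X(t)|+|U(t)|\le Ce^{-\nu_*(t-a)}\bigl(|X^0|+\E|X^0|\bigr).
\]
\end{theorem}

\begin{proof}
Since $\E r\le2r$, Theorem~\ref{thm:micro} gives
$\Theta\le Cre^{-\nu\tau}\le\eta(t):=2CRe^{-\nu\tau}$. Choose $t_1\ge a$, with
$t_1-a$ bounded by a constant, such that $\eta(t_1)\le\varrho_0/4$. On
$[a,t_1+1]$ a bound $\Theta\le Cre^{-\nu'\tau}$ holds for every
$\nu'\in[0,\nu_*]$. So we may assume $b>t_1+1$.

Let $\zeta$ be given by Lemma~\ref{lem:EL}. Write $\bar X=\E X$ and
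$\tilde X=X-\bar X$, and likewise for $\zeta$. Up to errors
$O(\eta^\alpha\Theta)$, system \eqref{eq:EL} reads
\begin{equation}\label{eq:split}
\dot{\bar X}=\Gamma^{-1}\bar\zeta,\qquad\dot{\bar\zeta}=Q\bar X,\qquad
\dot{\tilde X}=-\Lambda\tilde X+\Gamma^{-1}\tilde\zeta,\qquad
\dot{\tilde\zeta}=Q\tilde X+\Lambda^\top\tilde\zeta .
\end{equation}
We use the classical pairing of state and costate (see, e.g., \cite{PZ}),
separately for each agent:
\[
D=-\bar X\cdot\bar\zeta-\tilde X\cdot\tilde\zeta,\qquad
n=\bar X\cdot Q\bar X+\bar\zeta\cdot\Gamma^{-1}\bar\zeta
+\tilde X\cdot Q\tilde X+\tilde\zeta\cdot\Gamma^{-1}\tilde\zeta .
\]
The four vectors involved are $O(\Theta)$, and the terms containing $\Lambda$
cancel in $\dot D$. Hence, on $[t_1,b]$,
\begin{equation}\label{eq:D}
\dot D=-n+O(\eta^\alpha\Theta^2),\qquad D(b)=0,\qquad|D(t_1)|\le Cr^2,\qquad
|\dot n|\le C(n+\eta^\alpha\Theta^2).
\end{equation}
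For all $x,z\in\R^d$,
\[
2\nu_*|x\cdot z|\le\nu_*^2\,x\cdot\Gamma x+z\cdot\Gamma^{-1}z
\le x\cdot Qx+z\cdot\Gamma^{-1}z .
\]
Therefore $2\nu_*|D|\le n$.

Set $\nu_0=\min\{\nu,\nu_*\}$ and $\nu_{j+1}=\min\{\nu_j+\alpha\nu/4,\,\nu_*\}$.
We prove by induction that $\Theta\le Cre^{-\nu_j\tau}$ almost everywhere, with
$C$ depending on $j$. This is known for $j=0$. If it holds for $j$, then
\[
\eta^\alpha\Theta^2\le Cr^2e^{-2\nu_{j+1}\tau}e^{-\alpha\nu\tau/2}.
\]
Since $2\nu_{j+1}D\le n$, \eqref{eq:D} gives
$\frac d{dt}(e^{2\nu_{j+1}\tau}D)\le Cr^2e^{-\alpha\nu\tau/2}$. Thus
$D\le Cr^2e^{-2\nu_{j+1}\tau}$. Integrating the equation for $D$ over $[t,b]$
yields
\[
\int_t^bn\,d\sigma\le D(t)+C\int_t^b\eta^\alpha\Theta^2\,d\sigma
\le Cr^2e^{-2\nu_{j+1}\tau}.
\]
For $t\ge t_1+1$ it follows that
$n(t)\le\int_{t-1}^t(n+|\dot n|)\,d\sigma\le Cr^2e^{-2\nu_{j+1}\tau}$. By the
first line of \eqref{eq:EL},
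\[
|X|+|U|\le C\bigl(\sqrt n+\eta^\alpha\Theta\bigr)\le Cre^{-\nu_{j+1}\tau}.
\]
Taking expectations gives the same bound for $\Theta$. This completes the
induction. We reach $\nu_j=\nu_*$ after a number of steps that depends only on
$\alpha,\nu,\nu_*$.
\end{proof}

\subsection{The turnpike inequality for the mean-field problem}

Recall that the Wasserstein distance $\W_p(\mu,\delta_0)$ to the Dirac mass at
the origin is the norm of $x\mapsto|x|$ in $L^p(\mu)$, for $1\le p\le\infty$.

\begin{theorem}\label{thm:mf}
Assume {\rm(P), (L), ($\Psi$), (D)}, and let $\mu^0$ be supported in $B(0,R)$.
Every solution $(\mu,u)$ of $\mathbf Q(a,b,\mu^0)$ has the following properties,
with $C,\nu>0$ depending only on $P,L,\Psi,s,R$.
\begin{itemize}
\item[\rm(i)] For all $\lambda\in(0,1)$,
\[
\mathbf A_*(b)\le C\int_{\R^d}\Phi(|x|+m_0,\lambda T)\,d\mu^0(x).
\]
Hence $\mathbf A_*(b)\le C(\lambda T)^{-(2+s)/(2-s)}$ for $s<2$. For $s=1$,
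\[
\mathbf A_*(b)\le C\min\Bigl\{\frac{m_0}{\lambda T},\ \frac1{(\lambda T)^3}\Bigr\}.
\]
\item[\rm(ii)] For all $t\in[a,b]$, we have
$\W_\infty(\mu_t,\delta_0)^2\le C\,\Phi(2R,t-a)$.
\item[\rm(iii)] If $s=2$, then for a.e.\ $t$ and all $p\in[1,\infty]$,
\[
\W_p(\mu_t,\delta_0)+\|u(t,\cdot)\|_{L^p(\mu_t)}
\le Ce^{-\nu(t-a)}\,\W_p(\mu^0,\delta_0).
\]
The bound on the first term holds for all $t$. Under {\rm(S)} one can take
$\nu=\nu_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $X$ be the optimal process of Lemma~\ref{lem:lift}. Take the expectation of
\eqref{eq:main} at $t=a+\lambda T$ and use (D). This gives the first bound in
(i). For $s=1$,
\[
\Phi(r,\tau)=\frac{r^{3/2}}{(1+r^{1/2}\tau)^{3}}\le\min\Bigl\{\frac r\tau,\frac1{\tau^3}\Bigr\},
\]
and $\E r=2m_0$, which completes (i). Part (ii) follows from \eqref{eq:main} and
$r\le2R$. For (iii), take the $L^p(\Omega)$ norm in Theorem~\ref{thm:micro} or
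Theorem~\ref{thm:sharp}, and use $\|r\|_{L^p}\le2\|X^0\|_{L^p}$. The bound on
$|X(t)|$ extends to all $t$ by continuity of the paths.
\end{proof}

\subsection{Optimality of the rates}

In both results below, all agents start at one point. They apply to every $N$
and, by Lemma~\ref{lem:lift}, to the mean-field problem. The first shows that
$\nu_*$ cannot be increased for any choice of data satisfying (S).

\begin{theorem}\label{thm:lowerexp}
Assume {\rm(P), (L), ($\Psi$), (D)} and {\rm(S)}. Let $v$ be a unit vector with
$Qv=\nu_*^2\Gamma v$. There are $c,\varepsilon_0>0$, depending only on
$P,L,\Psi$, such that every optimal process with $X^0\equiv\varepsilon v$ and
$0<\varepsilon\le\varepsilon_0$ satisfies
\[
\E|X(t)|\ge c\,\varepsilon\,e^{-\nu_*(t-a)}\qquad\text{for all }t\in[a,b].
\]
\end{theorem}

\begin{proof}
Take $R=1$. By Theorem~\ref{thm:sharp},
$\Theta\le\eta:=C\varepsilon e^{-\nu_*\tau}$. For small $\varepsilon$,
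Lemma~\ref{lem:EL} therefore applies with $t_1=a$. Put
$z_\pm=v\cdot(\nu_*\Gamma\bar X\pm\bar\zeta)$. By \eqref{eq:split},
\[
\dot z_\pm=\pm\nu_*z_\pm+O\bigl(\varepsilon^{1+\alpha}e^{-(1+\alpha)\nu_*\tau}\bigr).
\]
Integration gives
\[
z_-(t)=e^{-\nu_*\tau}\bigl(z_-(a)+O(\varepsilon^{1+\alpha})\bigr),\qquad
z_+(a)=e^{-\nu_*T}z_+(b)+O(\varepsilon^{1+\alpha}).
\]
We have $z_+(b)=z_-(b)$ because $\zeta(b)=0$, and
$z_+(a)+z_-(a)=2\nu_*\varepsilon\,v\cdot\Gamma v$. Hence
\[
(1+e^{-2\nu_*T})\,z_-(a)=2\nu_*\varepsilon\,v\cdot\Gamma v+O(\varepsilon^{1+\alpha}).
\]
For small $\varepsilon$ this gives $z_-(t)\ge c\varepsilon e^{-\nu_*\tau}$. On
the other hand, $|z_-|\le C\,\E\Theta\le Cm$ almost everywhere, by
Lemma~\ref{lem:control}. The claim follows since $m$ is continuous.
\end{proof}

For $s<2$ we construct a state cost with a narrow spiral valley, which optimal
agents are forced to follow.

\begin{theorem}\label{thm:spiral}
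Let $d\ge2$, $0<s<2$, $P=0$ and $\Psi(u)=|u|^2$. There are a function $L$
satisfying {\rm(L)} and {\rm(D)} and a constant $c>0$ with the following
property. For all $T\ge1$ and $\lambda\in(0,1)$, every optimal process with
$X^0\equiv(1,0,\dots,0)$ satisfies
\[
\E\int_{a+\lambda T}^b|X|^2\,dt\ge c\,(1-\lambda)\,T^{-(2+s)/(2-s)}.
\]
\end{theorem}

\begin{proof}
Let $(\varrho,\theta)$ be the polar coordinates of $(x_1,x_2)$. For $K\ge1$ to
be chosen, define
\[
L(x)=|x|^2+K\varrho^s\sin^2\phi,\qquad\phi=\theta-\varrho^{-\beta},
\]
with $L(x)=|x|^2$ where $\varrho=0$. Then (L) and (D) hold. Since $P=0$, almost
every path $x$ of $X$ minimizes $\int_a^b(L(x)+|\dot x|^2)\,dt$ with the given
initial point. Projection onto the first two coordinates strictly lowers the
cost of a path that leaves this plane, so $x$ stays in it. In Steps 1 and 2,
constants depend only on $s$.

\emph{Step 1: an upper bound for the remaining cost.} Start from a point of the
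plane with $\varrho=2\varepsilon\le1$. Move radially inwards with speed
$\varepsilon^{s/2}$ until $\phi\in\pi\mathbb Z$, say at
$(\varrho_1,\theta_1)$. The distance covered is at most
$\pi(2\varepsilon)^{1+\beta}/\beta$, and the running cost is at most
$C(1+K)\varepsilon^s$. So this part costs at most $C(1+K)\varepsilon^2$. Then
follow the spiral
\[
\varrho(\sigma)=(\varrho_1^{-\beta}+\sigma)^{-1/\beta},\qquad
\theta(\sigma)=\theta_1+\sigma,\qquad\sigma\ge0.
\]
On it $\sin\phi=0$, and the running cost is at most $(2+\beta^{-2})\varrho^2$.
Its integral over $[0,\infty)$ is at most $C\varrho_1^\kappa$. Since $\kappa<2$,
there is $C_2$, \emph{independent of $K$}, such that the total cost is at most
$C_2\varepsilon^\kappa$ for all $\varepsilon\le\varepsilon_0(K)$. This holds for
every remaining horizon.

\emph{Step 2: crossing an annulus takes a long time.} Suppose that
$|x(t)|\le\varepsilon\le\varepsilon_0(K)$. Let $t_2\le t$ be the first time at
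which $|x|=\varepsilon$. Let $t_1<t_2$ be the last earlier time at which
$|x|=2\varepsilon$. On $[t_1,t_2]$ we have
$\varepsilon\le\varrho\le2\varepsilon$, and we choose $\theta$ continuously
there. By optimality and Step 1,
\begin{equation}\label{eq:annulus}
\int_{t_1}^{t_2}\bigl(L(x)+|\dot x|^2\bigr)\,d\sigma\le C_2\,\varepsilon^{2-\beta}.
\end{equation}
We have $|\dot\phi|\le2\varrho^{-1-\beta}|\dot x|$ and $s/2+1+\beta=2$. Hence
\[
L(x)+|\dot x|^2\ge2\sqrt K\varrho^{s/2}|\sin\phi|\,|\dot x|
\ge\sqrt K\,\varepsilon^2\,|\sin\phi|\,|\dot\phi| .
\]
Moreover,
$\int_{t_1}^{t_2}|\sin\phi|\,|\dot\phi|\ge\frac2\pi|\phi(t_2)-\phi(t_1)|-2$. So
\eqref{eq:annulus} gives
\[
|\phi(t_2)-\phi(t_1)|\le\pi+\frac{\pi C_2}{2\sqrt K}\,\varepsilon^{-\beta}.
\]
Over the same interval $\varrho^{-\beta}$ increases by
$(1-2^{-\beta})\varepsilon^{-\beta}$. Fix $K$ large, and then decrease
$\varepsilon_0$ if necessary. Since $\theta=\phi+\varrho^{-\beta}$, we obtain
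$\theta(t_2)-\theta(t_1)\ge c\varepsilon^{-\beta}$. By the Cauchy--Schwarz
inequality, $|\dot\theta|\le|\dot x|/\varepsilon$ and \eqref{eq:annulus},
\[
c^2\varepsilon^{-2\beta}\le(t_2-t_1)\int_{t_1}^{t_2}\dot\theta^2\,d\sigma
\le(t-a)\,C_2\,\varepsilon^{-\beta}.
\]

\emph{Step 3: conclusion.} We have shown that
$|x(t)|\le\varepsilon\le\varepsilon_0$ implies $t-a\ge c\varepsilon^{-\beta}$.
Consequently $|x(t)|\ge c(1+t-a)^{-1/\beta}$ on $[a,b]$, with $c$ independent of
$T$. The integral in the statement is therefore at least
$c(1-\lambda)T(1+T)^{-2/\beta}$. Finally, $2/\beta-1=(2+s)/(2-s)$.
\end{proof}

\begin{remark}
It is stated in \cite[Section 6.1.1]{GHS} that an induction gives interior decay
of order $T^{-n}$ for every $n$. Theorem~\ref{thm:spiral} with $s=1$ shows that
this fails for $n\ge4$ under the hypotheses made there, already for $N=1$.
(Multiply the cost by $2$ to match the normalization of the dissipativity
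inequality in \cite{GHS}.) The argument in \cite{GHS} uses a bound on the mean
squared distance at an intermediate time as a bound on the mean distance. The
same step occurs in the proof of Theorem 6.4 there. We have not used these
results. Theorem~\ref{thm:mf}(i) proves the inequality of
\cite[Theorem 6.4]{GHS} in our setting, with a different constant.
\end{remark}

\section{Conclusion}

For unconstrained controls and compactly supported initial data, the assumptions
(P), (L), ($\Psi$) and (D) give a turnpike estimate for each agent, uniformly in
the size of the population and in the horizon. For $0<s<2$ the interior decay
has order $T^{-(2+s)/(2-s)}$, which is optimal for $d\ge2$. For $s=2$ the decay
is exponential in every Wasserstein distance. Under (S), the optimal exponent is
determined by the quadratic parts of the two costs alone.

We have not treated control constraints or prescribed Lipschitz bounds on the
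feedback, since our comparison processes need not respect them. For $s<2$ we
also leave open the optimal rate in dimension one, and whether the pointwise
bounds on $|X(t)|$ and $|U(t)|$ in Theorem~\ref{thm:micro} are optimal.

\end{document}
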